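# The revised DFP algorithm under Wolfe conditions: sharp thresholds for superlinear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The revised DFP algorithm of Pu and Tian adds to the DFP direction a gradient term of relative size $\|g_k\|^p$, with $p=1$. They proved superlinear convergence for uniformly convex functions with Lipschitz Hessian, under a modified Wolfe search with curvature constant below $1/2$. We consider every $p>0$. We assume that the iterates tend to a nondegenerate local minimizer, that the sufficient decrease constant is below $1/2$, and that the unit step is taken whenever it is acceptable.

Under their search, convergence is R-superlinear for every $C^2$ function, and Q-superlinear under a square Dini condition on the Hessian. Under the standard Wolfe conditions, a $\beta$-Hölder Hessian guarantees Q-superlinear convergence for all admissible revision matrices if and only if $\beta>p/(1+p)$ in dimension two, and if and only if $\beta>p$ in higher dimensions. In particular, with variable revision matrices close to the identity, the original algorithm can converge as slowly as $k^{-1/2}$ on a smooth uniformly convex function of three variables. An explicit choice of these matrices restores Q-superlinear convergence for Lipschitz Hessians.

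*MSC:* 90C30; 90C53

*Keywords:* DFP algorithm; Wolfe conditions; Superlinear convergence; Hölder continuity

## 1. Introduction

Variable metric algorithms learn the curvature of a function from differences of gradients. For the DFP algorithm, the success of this process depends on the line search. With exact searches, Powell [8] proved superlinear convergence for smooth uniformly convex functions. With Wolfe searches, he treated the BFGS algorithm [9], and Byrd, Nocedal and Yuan [3] treated the restricted Broyden class with the exception of DFP. Convergence of DFP was proved by Yuan [13] under extra conditions on the iterates, and by Pu [10] under modified Wolfe conditions.

Recently Liu, Wang, Wen, Yuan and Zhang [7] showed that DFP with strong Wolfe steps can fail to converge on a uniformly convex function whose Hessian has any prescribed Hölder exponent below one. They also proved convergence in two variables when the Hessian is Lipschitz.

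Pu and Tian [12] secured global convergence by revising the search direction; see [11] for the Broyden class. Their main result, [12, Theorem 5.1], gives Q-superlinear convergence for uniformly convex functions with Lipschitz Hessian under modified Wolfe conditions. The same conclusion is asserted without proof for the usual strong Wolfe conditions. In this paper we weaken the hypotheses of that theorem, and we find the exact Hölder exponents for which the usual conditions suffice.

Let $n\ge2$, and let $g$ and $G$ be the gradient and Hessian of $f:\mathbb R^n\to\mathbb R$. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Starting from $x_1$ and $H_1\succ0$, the algorithm sets

$$s_k=\alpha_kd_k,\qquad d_k=-H_kg_k-\eta_k\|Q_kH_kg_k\|\frac{R_kg_k}{\|g_k\|},\tag{1}$$

$$H_{k+1}=\tilde H_{k+1}+\frac{s_ks_k^T}{s_k^Ty_k},\qquad \tilde H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}.\tag{2}$$

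Here $\eta_k\ge0$, and the revision matrices $Q_k,R_k$ are *admissible*: they are symmetric, with eigenvalues in a fixed interval $[q,r]\subset(0,\infty)$. The choice $\eta_k=\|g_k\|^p$ is called RDFP$(p)$, so that RDFP$(1)$ is the algorithm of [12]. For $B_k=H_k^{-1}$, the update reads

$$B_{k+1}=P_kB_kP_k^T+\frac{y_ky_k^T}{s_k^Ty_k},\qquad P_k=I-\frac{y_ks_k^T}{s_k^Ty_k}.\tag{3}$$

Fix $0<\zeta<1/2$ and $\zeta\le\theta<1$. We consider three line searches.

**(W)** (*Wolfe*): $f_k-f_{k+1}\ge\zeta|g_k^Ts_k|$ and $g_{k+1}^Ts_k\ge\theta g_k^Ts_k$.

**(SW)** (*strong Wolfe*): $f_k-f_{k+1}\ge\zeta|g_k^Ts_k|$ and $|g_{k+1}^Ts_k|\le\theta|g_k^Ts_k|$.

**(MW)** (*modified Wolfe*): (SW) with both $\zeta$ and $\theta$ multiplied by $\min\{1,\alpha_k^{-1}\}$.

In each case $\alpha_k=1$ is taken whenever it satisfies the two inequalities, as in the proof of [12, Theorem 5.1]. Case 2 of [12] is (MW) with $\theta<1/2$, together with a monotonicity requirement that we do not need. Only infinite runs are considered. Put

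$$t_k=\frac{s_k^Ty_k}{|g_k^Ts_k|},\qquad \gamma_k=-\frac{g_{k+1}^Ts_k}{s_k^Ty_k}=\frac1{t_k}-1,\qquad \nu_k=\alpha_k|\gamma_k|,\qquad V_k=\frac{y_k^TH_ky_k}{s_k^Ty_k}.\tag{4}$$

Under (MW) we have $\nu_k\le\theta/(1-\theta)$.

Suppose that RDFP$(p)$ converges to a local minimizer near which $f$ is $C^2$ with positive definite Hessian, and let $\omega$ be the local modulus of continuity of $G$. For each of the three searches we prove the following.

1. If $\limsup\nu_k<1$, convergence is R-superlinear. It is Q-superlinear if also $\int_0^1\omega(u)^2\,du/u<\infty$ (Theorem 5.1).
2. Convergence is Q-superlinear if $G$ is $\beta$-Hölder with $\beta>p$, or with $\beta=p$ and $q$ above an explicit bound (Theorem 5.2). For $p=1$ and Lipschitz $G$, a parameter-free choice of $R_k$ also suffices (Corollary 5.1).
3. If $n=2$, convergence is Q-superlinear as soon as $\omega(u)=o(u^{p/(1+p)})$ (Theorem 5.3).

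Examples show that the exponent in 3 is sharp, and that for $n\ge3$ so are the exponent in 2 and the bound on $\nu_k$ in 1.

We use the following standard consequences of (2):

$$\begin{gathered}0\preceq\tilde H_{k+1}\preceq H_k,\qquad \tilde H_{k+1}y_k=0,\qquad \det H_{k+1}=\det H_k/V_k,\\ H_{k+1}g_{k+1}=\tilde H_{k+1}g_k-\gamma_ks_k.\end{gathered}\tag{5}$$

The index $k$ is often dropped, and $k+1$ is then written $+$. Norms are Euclidean or spectral, $\operatorname{cond}H=\|H\|\|B\|$, and $c,C$ denote positive constants independent of $k$.

Section 2 treats global convergence, and Section 3 gives local estimates. Linear and superlinear convergence are proved in Sections 4 and 5. Section 6 contains the examples, and Section 7 discusses their consequences.

## 2. A global convergence result

In this section we assume that $f$ is bounded below and that $g$ is Lipschitz with constant $L_0$. The argument is essentially that of [12, Theorem 2.1]. Directly from (1),

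$$\|d+Hg\|\le r^2\eta\|Hg\|,\qquad -g^Td\ge g^THg+q^2\eta\|Hg\|\|g\|.\tag{6}$$

Hence the cosine of the angle between $d_k$ and $-g_k$ is at least $c\min\{1,\eta_k\}$.

**Theorem 2.1.** *Let $\eta_k\ge\|g_k\|^p$ for some $p>0$. Then $g_k\to0$ under (W) or (SW), and also under (MW) if $f$ is convex. If $f$ is uniformly convex, $x_k$ tends to its minimizer under all three searches.*

**Proof.** Each search gives $(1-\theta)|g^Ts|\le s^Ty\le L_0\|s\|^2$. Under (W) or (SW) it follows that $f_k-f_{k+1}\ge c(g^Ts)^2/\|s\|^2$.

Under (MW), put $\lambda=(1-\theta)|g^Ts|/(L_0\|s\|^2)\le1$. Convexity gives

$$f_{k+1}\le f(x+\lambda s)+|g_+^Ts|\le f_k-\tfrac12\lambda|g^Ts|+(\theta/\zeta)(f_k-f_{k+1}),$$

and the same lower bound follows. Thus $\sum\|g_k\|^2\min\{1,\eta_k^2\}<\infty$. □

## 3. Some estimates near a nondegenerate minimizer

In Sections 3–5 we assume:

1. $x_k\to x^*$, where $g(x^*)=0$, $f$ is $C^2$ near $x^*$, and $mI\preceq G(x^*)\preceq MI$ with $m>0$.
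2. The line search is (W), (SW) or (MW).
3. $\eta_k\to0$.

By Theorem 2.1, assumptions 1 and 3 hold for RDFP$(p)$ on every uniformly convex $C^2$ function with Lipschitz gradient. Let $\omega$ be the modulus of continuity of $G$ on a small closed ball about $x^*$. We discard finitely many iterates when convenient.

Hypotheses of theorems refer to the original variables. In proofs we use the variable $G(x^*)^{1/2}(x-x^*)$ and subtract a constant from $f$, so that $x^*=0$, $f(0)=0$ and $G(0)=I$. This preserves (2)–(5) and the searches, and (6) becomes

$$\|d+Hg\|\le C\eta\|Hg\|,\qquad -g^Td\ge g^THg+q_*\eta\|Hg\|\|g\|,\qquad q_*=q^2\sqrt{m/M}.\tag{7}$$

In these variables, define

$$G_k=\int_0^1G(x_k+us_k)\,du,\qquad \epsilon_k=\|G_k-I\|,\qquad E_k=\sum_{j<k}\epsilon_j^2,\qquad \sigma_k=\frac{|g_k^Ts_k|}{\|g_k\|\|s_k\|}.$$

Then $y_k=G_ks_k$, $\epsilon_k\to0$ and $2f_k\sim\|x_k\|^2\sim\|g_k\|^2$. Since $f_k$ decreases, $\|x_{k+1}\|\le(1+o(1))\|x_k\|$, so $\epsilon_k\le C\omega(C\|x_k\|)$. Taylor's formula gives

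$$2(f_k-f_{k+1})=-(g_k+g_{k+1})^Ts_k+o(\|s_k\|^2).\tag{8}$$

Consequently each search gives $|1-t_k|\le\bar\theta+o(1)$, where $\bar\theta=\max\{\theta,1-2\zeta\}<1$. Moreover,

$$\|s_k\|\sim t_k\sigma_k\|g_k\|,\qquad 1-\frac{f_{k+1}}{f_k}=\big(t_k(2-t_k)+o(1)\big)\sigma_k^2\ge(1-\bar\theta^2-o(1))\sigma_k^2.\tag{9}$$

Summing the decrements of $\ln f_k$ and of $f_k^a$, we obtain

$$\sum_{j<k}\sigma_j^2\le\frac{1+o(1)}{1-\bar\theta^2}\ln\frac1{f_k},\qquad \sum_kf_k^a\sigma_k^2<\infty\quad\text{for every }a>0.\tag{10}$$

From (7) and $(g^THg)^2\ge\|g\|^2\|Hg\|^2/\operatorname{cond}H$,

$$\sigma_k\ge(q_*-o(1))\eta_k,\qquad \sigma_k^2\operatorname{cond}H_k\ge c.\tag{11}$$

**Remark 3.1.** If $\eta_k\ge\|g_k\|^p$, then (6) and (9) give $f_{k+1}\le f_k-cf_k^{1+p}$. Hence $\|g_k\|=O(k^{-1/(2p)})$. This does not use assumption 3.

**Lemma 3.1.** *If $-g_k^Td_k/\|d_k\|^2\to1$ along a set of indices, then along that set $\alpha_k=1$ eventually and $\nu_k\to0$.*

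**Proof.** On this set $\|d\|\le(1+o(1))\|g\|\to0$. Therefore $g(x+d)^Td=o(\|d\|^2)$ and $f(x)-f(x+d)=(\frac12+o(1))|g^Td|$. Since $\zeta<1/2$, the unit step is accepted. □

The next two lemmas refine the bounded deterioration argument of [1,4], so that the errors enter only through their squares.

**Lemma 3.2.** *We have $\|H_k\|\le C(1+E_k)$ and $\|B_k\|\le Ce^{2E_k}$. In particular, $\|B_k\|\le e^{o(k)}$.*

**Proof.** The right side of (3) is monotone in $B_k$, so we examine its value at $\mu I$. Let $\vartheta$ be the angle between $s$ and $y$, and let $\xi=\|y\|^2/s^Ty$. Then $\sin\vartheta\le\epsilon$ and $\xi\to1$.

On a plane containing $s$ and $y$, the update of $\mu I$ has trace $\mu\sec^2\vartheta+\xi$ and determinant $\mu\xi$. On the orthogonal complement it equals $\mu I$. Its two eigenvalues $\lambda_1\le\mu\le\lambda_2$ on the plane therefore solve

$$(\lambda-\mu)(\lambda-\xi)=\mu\lambda\tan^2\vartheta.$$

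For large $k$ this gives $\lambda_2\le(1+2\epsilon^2)\mu$ when $\mu\ge3$, and $1/\lambda_1\le1/\mu+2\epsilon^2$ when $\mu\le1/3$. Hence

$$\|B_+\|\le(1+2\epsilon^2)\max\{3,\|B\|\},\qquad \|H_+\|\le\max\{3,\|H\|\}+2\epsilon^2,$$

and the lemma follows by induction. □

**Lemma 3.3.** *If $\sum\epsilon_k^2<\infty$, then $H_k$ and $B_k$ are bounded, $\alpha_k=1$ eventually, and convergence is Q-superlinear.*

**Proof.** Boundedness follows from Lemma 3.2. Write

$$B_+-I=P(B-I)P^T+Z,\qquad Z=PP^T+\frac{yy^T}{s^Ty}-I=O(\epsilon).$$

The range of $P$ is $s^\perp$, and for $v\perp s$,

$$v^TZv=(y^Tv)^2\left(\frac{\|s\|^2}{(s^Ty)^2}+\frac1{s^Ty}\right)=O(\epsilon^2)\|v\|^2.$$

Thus $P^TZP=O(\epsilon^2)$, so the Frobenius inner product of $P(B-I)P^T$ and $Z$ is $O(\epsilon^2)$. Also $P=P(I-yy^T/\|y\|^2)$ and $\|P\|=\sec\vartheta=1+O(\epsilon^2)$. It follows that

$$\|B_+-I\|_F^2\le\|B-I\|_F^2-\frac{\|(B-I)y\|^2}{\|y\|^2}+C\epsilon^2.$$

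Summation gives $(B-I)y=o(\|y\|)$, and hence $(B-I)d=o(\|d\|)$. By (7), $Bd+g=o(\|d\|)$. Therefore $d=-g+o(\|g\|)$. Lemma 3.1 now gives $\alpha_k=1$ eventually, and $x_+=x+d=o(\|x\|)$. □

## 4. The linear convergence of the algorithm

In this section we also assume that $\nu_k$ is bounded. As in [12], we follow the quantity $\|H_kg_k\|$. We combine it with the trace and determinant function of Byrd and Nocedal [2].

Let $\psi_k$ be the angle between $y_k$ and $H_ky_k$, and put

$$\pi_k=\|H_kg_k\|,\qquad \kappa_k=\frac{g_k^TH_kg_k}{\pi_k^2},\qquad Y_k=\frac{y_k^TH_ky_k}{\|y_k\|^2},\qquad X_k=Y_k\sec^2\psi_k,$$

$$\Delta_k=(X_k-1-\ln X_k)+\ln\sec^2\psi_k=X_k-1-\ln Y_k\ge0.$$

**Lemma 4.1.** $\sum_{j\le k}\Delta_j=o(k)$.

**Proof.** By (2), $\operatorname{tr}H_+=\operatorname{tr}H-X+1+o(1)$. By (5), $\ln\det H_+=\ln\det H-\ln Y+o(1)$. So the positive quantity $\operatorname{tr}H_k-\ln\det H_k$ changes by $-\Delta_k+o(1)$ at step $k$. □

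**Lemma 4.2.** *There are positive numbers $\mu_k=\nu_k+\tan\psi_k+o(1)$ such that*

$$\pi_{k+1}\le\mu_k\pi_k,\qquad \mu_k^2\kappa_{k+1}\ge\kappa_k-1/Y_k+(1-o(1))\nu_k^2.\tag{12}$$

**Proof.** By (7), the angle between $-Hg$ and $y$ tends to zero. Write $Hg=ay+e$ with $e\perp y$. Then $\|ay\|\le\pi$, $\|e\|=o(\pi)$, and

$$\tilde H_+g=e+a(y-Hy/Y),\qquad \|y-Hy/Y\|=\|y\|\tan\psi.$$

Also $\|\gamma s\|=\nu\|d\|=(1+o(1))\nu\pi$. The first inequality follows from (5). The second follows from the first and the identity

$$g_+^TH_+g_+=g^THg-\frac{(y^THg)^2}{y^THy}+\gamma^2s^Ty.\qquad\square$$

**Theorem 4.1.** *If $\nu_k$ is bounded, then*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\limsup_{k\to\infty}\frac1k\sum_{j\le k}\nu_j.$$

**Proof.** By (12) and the arithmetic–geometric mean inequality,

$$\left(\frac{\pi_{k+1}}{\pi_1}\right)^{1/k}\le\Big(\prod_{j\le k}\sec\psi_j\Big)^{1/k}\Big(\frac1k\sum_{j\le k}(\nu_j+\sin\psi_j)+o(1)\Big).$$

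We have $\sin^2\psi_j\le\ln\sec^2\psi_j\le\Delta_j$. By Lemma 4.1, the first factor tends to one and the mean of $\sin\psi_j$ tends to zero. Finally, $\|g_k\|\le\|B_k\|\pi_k\le e^{o(k)}\pi_k$. □

## 5. The superlinear convergence of the algorithm

In this section assumptions 1–3 of Section 3 hold. The first theorem contains [12, Theorem 5.1] for Case 2. For BFGS, R-superlinear convergence without a Lipschitz Hessian was obtained by Griewank [6].

**Theorem 5.1.** *Let $\eta_k=O(\|g_k\|^p)$ for some $p>0$. Suppose that $\limsup\nu_k<1$, as is the case under (MW) with $\theta<1/2$. Then $\|x_k-x^*\|^{1/k}\to0$. If also $\int_0^1\omega(u)^2\,du/u<\infty$, convergence is Q-superlinear.*

**Proof.** Fix $\bar\nu$ with $\limsup\nu_k<\bar\nu<1$. Theorem 4.1 gives $\|x_k\|\le C\bar\nu^k$. Under the integral condition,
$$\sum\epsilon_k^2\le C\sum\omega(C\bar\nu^k)^2<\infty,$$
and Lemma 3.3 proves the second assertion.

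For the first assertion, Lemma 4.1 provides a set $\mathcal K$ of indices of density one along which $\Delta_k\to0$. Along $\mathcal K$ we have $\psi_k\to0$ and $Y_k\to1$, so (12) gives

$$\mu_k^2(\kappa_{k+1}-1)\ge\kappa_k-1-o(1),\qquad \mu_k=\nu_k+o(1).$$

Fix $a>1$ and let $z_k=\ln\max\{a,\kappa_k\}$. For large $k$ there are three possibilities.

- If $k\in\mathcal K$ and $\kappa_k\ge a$, then $\kappa_{k+1}-1\ge(\kappa_k-1)/\bar\nu^2$. Hence $z_{k+1}-z_k\ge c_a>0$.
- If $k\in\mathcal K$ and $\kappa_k<a$, then $z_{k+1}\ge z_k$.
- If $k\notin\mathcal K$, then (12) gives $z_k-z_{k+1}\le\ln(1+\mu_k^2+1/Y_k)\le C(1+\Delta_k)$.

The decreases up to step $k$ thus total $o(k)$. Also $z_k=o(k)$, because $\kappa_k\le\|B_k\|$. It follows that $\{k:\kappa_k\ge a\}$ has density zero for every $a>1$. In the other direction, the Cauchy–Schwarz inequality gives
$$\kappa Y\ge\frac{(y^THg)^2}{\|y\|^2\pi^2}\to1.$$
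Therefore $\kappa_k\to1$ along a set of density one.

By (7), $-g^Td/\|d\|^2=(1+o(1))(\kappa+O(\eta\|B\|))$. Here $\eta_k\|B_k\|\to0$, since $\eta_k=O(\bar\nu^{pk})$ and $\|B_k\|\le e^{o(k)}$. By Lemma 3.1, $\nu_k\to0$ along a set of density one. The means of the bounded sequence $\nu_k$ therefore tend to zero, and Theorem 4.1 completes the proof. □

From now on no condition is imposed on $\nu_k$. If $\|G(x)-G(x^*)\|=O(\|x-x^*\|^\beta)$, then (11) gives

$$\epsilon_k^2\le Cf_k^\beta\le Cf_k^\beta\sigma_k^2\operatorname{cond}H_k.\tag{13}$$

**Theorem 5.2.** *Let $\|G(x)-G(x^*)\|\le L\|x-x^*\|^\beta$ near $x^*$, where $0<\beta\le1$. Suppose that $\eta_k\ge w\|g_k\|^\beta$ for large $k$, where $w>0$ and*

$$3L^2M<\beta(1-\bar\theta^2)\,m^{3+2\beta}q^4w^2.\tag{14}$$

*Then convergence is Q-superlinear. In particular, this holds for RDFP$(p)$ if $p<\beta$, and also if $p=\beta$ and (14) holds with $w=1$.*

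**Proof.** In the original variables, every point of $[x_k,x_{k+1}]$ lies within $(1+o(1))\|g_k\|/m$ of $x^*$. Hence, by (11),

$$\epsilon_k\le(1+o(1))\frac{L\eta_k}{m^{1+\beta}w}\le(1+o(1))\frac{L\sigma_k}{m^{1+\beta}wq_*}.$$

By (10) and (14), there is $b<\beta$ with $3E_k\le b\ln(1/f_k)$ for large $k$. Lemma 3.2 gives $\operatorname{cond}H_k\le Ce^{3E_k}\le Cf_k^{-b}$. Now (13) and (10) give $\sum\epsilon_k^2<\infty$, and Lemma 3.3 applies. If $p<\beta$, then $w$ can be taken arbitrarily large. □

The next rule needs none of the constants in (14). It accumulates squared gradients in the manner of [5].

**Corollary 5.1.** *In (1), take $\eta_k=\|g_k\|$, $Q_k=I$ and $R_k=w_kI$, where $w_k=1+\sum_{j\le k}\|g_j\|^2$. Suppose that assumptions 1 and 2 hold and that $G$ is Lipschitz near $x^*$. Then $w_k$ is bounded, so the run is one of RDFP$(1)$ with admissible matrices, and convergence is Q-superlinear.*

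**Proof.** Regard the run as one with $Q_k=R_k=I$ and $\eta_k=w_k\|g_k\|$. Remark 3.1 gives $\|g_k\|^2=O(1/k)$. So $w_k=O(\ln k)$ and $\eta_k\to0$. If $w_k\to\infty$, Theorem 5.2 gives Q-superlinear convergence, which makes $w_k$ bounded, a contradiction. Hence $\sum\|g_k\|^2<\infty$. Then $\sum\epsilon_k^2<\infty$, and Lemma 3.3 applies. □

Now let $n=2$. Write $a\times b=\det(a,b)$, and let $v^\perp$ be $v$ rotated through a right angle. Put

$$u_k=\frac{s_k}{\sqrt{s_k^Ty_k}},\qquad v_k=\frac{y_k}{\sqrt{s_k^Ty_k}},\qquad D_k=\det H_k.$$

Since $\tilde H_kv_{k-1}=0$ and $u_{k-1}^Tv_{k-1}=1$,

$$\begin{gathered}H_k=u_{k-1}u_{k-1}^T+D_k\,v_{k-1}^\perp(v_{k-1}^\perp)^T,\\ D_k/D_{k+1}=V_k=(u_{k-1}^Tv_k)^2+D_k(v_{k-1}\times v_k)^2.\end{gathered}\tag{15}$$

The planar convergence proof in [7] compares successive values of $g_k^T\tilde H_kg_k=D_k(g_k\times v_{k-1})^2$. We make a related comparison which remains accurate to second order as $g_k\to0$. Define

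$$\Theta_k=\ln\frac{(g_k\times v_{k-1})^2+(g_k^Tu_{k-1})^2}{2f_k},\qquad S_k=\sigma_{k-1}+\sigma_k.$$

Since $\|u_k\|\to1$ and $v_k-u_k\to0$, we have $\Theta_k\to0$.

**Lemma 5.1.** *Let $n=2$ and $\|G_k-G_{k-1}\|=o(S_k)$. Then, along the indices with $D_k\le1$,*

$$\ln V_k\le\Theta_{k+1}-\Theta_k+o(S_k^2).$$

**Proof.** It suffices to consider subsequences on which $S_k$ is bounded away from zero, and subsequences on which $S_k\to0$. In the first case (15) gives $V_k\le1+o(1)$, which is enough.

Let $S=S_k\to0$. By (9), $\|g_{k\pm1}\|\sim\|g_k\|$. Write $u,v$ for $u_{k-1},v_{k-1}$ and $u',v'$ for $u_k,v_k$. Rotate the axes so that $g=g_k=(\|g\|,0)$. The numbers

$$a=g^Tu/\|g\|,\qquad b=g^Tu'/\|g\|,\qquad a'=g_+^Tu'/\|g\|$$

are $O(S)$. Changing the sign of either pair $(u,v)$ or $(u',v')$ affects neither $V$ nor $\Theta$. So we may assume $u=(a,1+o(1))$ and $u'=(b,1+o(1))$. By the hypothesis,

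$$v\times v'=(\det G_k)(u\times u')+o(S)=a-b+o(S).$$

Both $g\times v$ and $g\times v'$ are asymptotic to $\|g\|$. Put $J=(g\times v')/(g\times v)$, so that $J\to1$. Since $u^Tv=1$, we have the planar identity

$$(g\times v)\,u^Tv'=g\times v'-(v\times v')\,g^Tu.$$

It gives $u^Tv'=J[1-a(a-b)+o(S^2)]$. As $D_k\le1$, (15) yields

$$\ln V_k\le\ln J^2-2a(a-b)+(a-b)^2+o(S^2)=\ln J^2+b^2-a^2+o(S^2).$$

On the other hand, $g_+\times v'=g\times v'$, and (8) gives $\ln(f_k/f_{k+1})=b^2-a'^2+o(S^2)$. Hence

$$\Theta_{k+1}-\Theta_k=\ln J^2+(a'^2-a^2)+(b^2-a'^2)+o(S^2).$$

Comparing the last two displays proves the lemma. □

**Theorem 5.3.** *Let $n=2$ and $\omega(u)=o(u^{p/(1+p)})$ as $u\to0$. Then RDFP$(p)$ converges Q-superlinearly. For $p=1$, any Hölder exponent greater than $1/2$ suffices.*

**Proof.** Put $\beta=p/(1+p)$. By (9) and (11), $\|s_k\|\le C\sigma_k\|g_k\|\le C\sigma_k^{1/\beta}$. Comparing both $G_k$ and $G_{k-1}$ with $G(x_k)$ gives $\|G_k-G_{k-1}\|=o(S_k)$.

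By (15), $D_j>1$ implies $D_{j+1}\ge c$. If $D_k\le1$, sum Lemma 5.1 over the maximal block of consecutive indices ending at $k$ on which $D_j\le1$. Using (10), we get

$$\ln(1/D_k)\le C+\sum_{j<k}o(S_j^2)=o(\ln(1/f_k)).$$

Thus $1+1/D_k\le Cf_k^{-\beta/2}$ for all $k$. Also (15) gives $\|H_k\|\le C(1+D_k)$. By Lemma 3.2,

$$\operatorname{cond}H_k=\|H_k\|^2/D_k\le C\|H_k\|(1+1/D_k)\le C(1+E_k)f_k^{-\beta/2}.$$

Now (13) gives $1+E_{k+1}\le(1+E_k)(1+Cf_k^{\beta/2}\sigma_k^2)$. By (10), $E_k$ is bounded, and Lemma 3.3 applies. □

## 6. The sharpness of the conditions

In this section $p>0$, $0<\delta<1$ and the constants $\zeta,\theta$ are arbitrary but fixed. Both examples attain the slowest rate allowed by Remark 3.1. An auxiliary point $x_0$ serves to define $x_1$ and $H_1$. All $O$-terms involving the iterates are uniform in $k$ and in sufficiently small $\|x_0\|$. We fix a smooth cutoff $\chi$, equal to one near the origin and supported in the unit ball.

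**Theorem 6.1.** *Let $n\ge3$. There is $f\in C^2(\mathbb R^n)$ with minimizer $0$, such that $\|G-I\|\le\delta$ everywhere and $G$ is Hölder with exponent $\min\{p,1\}$, for which RDFP$(p)$ has a run satisfying*

$$Q_k=I,\qquad \|R_k-I\|\le\delta,\qquad \nu_k<1,\qquad \|x_k\|\asymp k^{-1/(2p)}.$$

*The run obeys both (W) and (SW), including the unit step rule. If $\theta\ge1/2$, then $\alpha_k\equiv1$ and the run also obeys (MW). If $p=1$, then $f$ is $C^\infty$ and is a cubic polynomial near $0$.*

**Proof.** We prescribe a spiral, show that $\tilde H_k$ stays negligible along it, and then choose $R_k$. Put $\gamma=1$ if $\theta\ge1/2$, and $\gamma=\theta$ otherwise. Put $\lambda=\gamma+\frac12$. Every step length will be $1/\gamma$.

*Step 1: the function and a curve.* For $x=(\xi_1,\dots,\xi_n)$, let

$$\phi(x)=\|x\|^{p-1}\big(a(3\xi_1^2\xi_2-\xi_2^3)+b\,\xi_1\xi_2\xi_3\big),\qquad f(x)=\tfrac12\|x\|^2+\chi(x/\rho_*)\phi(x).$$

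The function $\phi$ is homogeneous of degree $2+p$. For any $a,b$, the function $f$ has the stated properties once $\rho_*$ is small. Its gradient maps $\mathbb R^3\times\{0\}$ into itself. By using block diagonal $H_1$ and $R_k$, we may assume $n=3$. The iterates will stay where the cutoff equals one.

Let $\Gamma(\tau)$ be the closed curve on the unit sphere whose latitude at longitude $\varphi$ is $\iota(1+\cos2\varphi+\cos3\varphi)$, parametrized by arc length. Here $\iota>0$ is small. With $N=\Gamma\times\Gamma'$,

$$\Gamma''=-\Gamma+KN,\qquad K=\iota(1-3\cos2\varphi-8\cos3\varphi)+O(\iota^2).$$

Put $\phi_1=\nabla\phi(\Gamma)^T\Gamma'$ and $\phi_2=N^T\nabla^2\phi(\Gamma)\Gamma'$. For $\iota=0$ these equal $3a\cos3\varphi$ and $b\cos2\varphi$. Denoting means over a period by $\langle\cdot\rangle$, we have

$$\langle K\rangle=\iota+O(\iota^2),\qquad \big(\langle K\phi_1\rangle,\langle K\phi_2\rangle\big)=-\iota\big(12a,\tfrac32b\big)+O\big(\iota^2(|a|+|b|)\big).$$

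Fix $\iota$ so small that $\langle K\rangle\ne0$, that this linear function of $(a,b)$ is invertible, and that $|K|+\iota/\gamma\le\delta/2$. Define

$$A(\tau)=\begin{pmatrix}-\frac12&K(1+\gamma-p\phi_1)\\-\gamma K&-\frac12K^2-K\phi_2\end{pmatrix}.\tag{16}$$

The lower left entry of $\langle A\rangle$ is nonzero, and its second column can be prescribed by choosing $a,b$. So its trace and determinant can be prescribed. Fix $a,b$ so that its eigenvalues are $p\lambda+1$ and $p\lambda+2$.

*Step 2: the spiral.* Let $F_h(x)=\frac12\|x\|^2+h\phi(x)$. For small $h$, let $X(\tau,h)$ be the multiple of $\Gamma(\tau)$ near $\Gamma(\tau)$ at which $F_h=\frac12$. It is smooth, periodic in $\tau$, and $X(\tau,0)=\Gamma(\tau)$. Starting from $\tau_0=0$ and a small $\rho_0>0$, set

$$h_k=\rho_k^p,\qquad x_k=\rho_kX(\tau_k,h_k),\qquad \rho_{k+1}=\rho_k(1-\lambda h_k^2+\iota h_k^3),$$

$$\tau_{k+1}=\tau_k+h_k\big(X_\tau^T\nabla^2F_{h_k}(X)X_\tau\big)^{-1/2},$$

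where $X$ and $X_\tau$ are evaluated at $(\tau_k,h_k)$. Then $f_k=\rho_k^2/2$ and $h_{k+1}^{-2}-h_k^{-2}\to2p\lambda$. Hence $\|x_k\|\asymp k^{-1/(2p)}$.

On $[x_k,x_{k+1}]$ the Hessian of $f$ is $\nabla^2F_h(X)+O(h^2)=I+h\nabla^2\phi(\Gamma)+O(h^2)$. Also

$$s_k/\rho=(\tau_{k+1}-\tau_k)X_\tau+h^2(\tfrac12\Gamma''-\lambda\Gamma)+O(h^3).$$

Since $\Gamma'$ is orthogonal to $\Gamma$ and $\Gamma''$, we get $s^Ty=\rho^2h^2(1+O(h^2))$. Taylor's formula gives $f_k-f_{k+1}=(\gamma_k+\frac12+O(h^2))s^Ty$. Comparison with $f_k=\rho_k^2/2$ yields

$$\gamma_k=\gamma-\iota h_k+O(h_k^2).\tag{17}$$

Both $s_k/(\rho_kh_k)$ and $y_k/(\rho_kh_k)$ are smooth functions of $(\tau_k,h_k)$ that equal $\Gamma'$ at $h=0$. In one step, $\tau$ changes by $h+O(h^2)$, while $\rho$ and $h$ change by factors $1+O(h^2)$. Therefore

$$s_k-s_{k-1}=\rho h^2(\Gamma''+O(h)),\qquad y_k-y_{k-1}=\rho h^2(\Gamma''+O(h)).\tag{18}$$

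*Step 3: the projections.* The vectors

$$e_k=\frac{P_{k-1}g_k}{\rho_k}=\frac{g_k+\gamma_{k-1}y_{k-1}}{\rho_k}=\Gamma+O(h),\qquad n_k=\frac{x_{k-1}\times x_k}{\|x_{k-1}\times x_k\|}=N+O(h)$$

form a basis of $s_{k-1}^\perp$. We claim that in these bases the map $P_k:s_{k-1}^\perp\to s_k^\perp$ has the matrix

$$U_k=I+h_k^2A(\tau_k)+O(h_k^3).\tag{19}$$

Since $P_ky_k=0$, we have $\rho_kP_ke_k=\rho_{k+1}e_{k+1}-\gamma_{k-1}P_k(y_k-y_{k-1})$. By (18),

$$P_ke_k=(1-\lambda h^2+\gamma h^2)e_{k+1}-\gamma Kh^2n_{k+1}+O(h^3).$$

This gives the first column.

For the second column, (18) gives $s_k^Tn_k=\rho h^2(K+O(h))$. Define $a',b'$ by

$$P_kn_k=n_k-\frac{K+O(h)}{\rho}\,y_k=a'e_{k+1}+b'n_{k+1}.\tag{20}$$

Euler's identity $\nabla^2\phi(\Gamma)\Gamma=(1+p)\nabla\phi(\Gamma)$ gives $G_kx_k=g_k+p\rho h\nabla\phi(\Gamma)+O(\rho h^2)$. Hence

$$x_k^Ty_k=\rho^2h^2(-1-\gamma+p\phi_1+O(h)).$$

The vector $x_k$ is orthogonal to $n_k$ and $n_{k+1}$. Its inner product with (20) therefore gives $a'=h^2K(1+\gamma-p\phi_1)+O(h^3)$.

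Next, $y_k^Tn_k=\rho h^2(K+\phi_2+O(h))$ and $e_{k+1}^Tn_{k+1}=O(h)$. Taking squared norms in (20), we find

$$b'^2=1-h^2(K^2+2K\phi_2)+O(h^3).$$

Since $b'=1+O(h)$, this proves (19).

*Step 4: the matrices $H_k$.* We apply the classical averaging substitution. Let $Z$ be a periodic primitive of $A-\langle A\rangle$, and let $T_k=I+h_kZ(\tau_k)$. By (19),

$$T_{k+1}^{-1}U_kT_k=I+h_k^2\langle A\rangle+O(h_k^3).$$

Use the norm in which an eigenbasis of $\langle A\rangle$ is orthonormal. The inverse of this matrix has norm at most $1-(p\lambda+1)h_k^2+O(h_k^3)\le h_{k+1}/h_k$. Hence

$$\|(U_{k-1}\cdots U_1)^{-1}\|\le Ch_k/h_1.\tag{21}$$

Set $\tilde H_1=h_1^3P_0^TP_0$ and $H_1=\tilde H_1+s_0s_0^T/s_0^Ty_0\succ0$. Define the later $H_k$ by (2). For $v\in s_{k-1}^\perp$, (5) gives

$$(P_kv)^T\tilde H_{k+1}(P_kv)=v^T\tilde H_{k+1}v\le v^TH_kv=v^T\tilde H_kv.$$

Iterate this inequality, and use (21) and $\tilde H_k=P_{k-1}^T\tilde H_kP_{k-1}$. We obtain $\|\tilde H_k\|\le Ch_1h_k^2$. Consequently

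$$H_kg_k=-\gamma_{k-1}s_{k-1}+O(h_0\rho h^2),\qquad \|H_kg_k\|=\gamma\rho h(1+O(h_0)).\tag{22}$$

*Step 5: the revision and the search.* With $Q_k=I$ and $\alpha_k=1/\gamma$, equation (1) holds precisely when

$$R_k\frac{g_k}{\|g_k\|}=-\frac{\gamma s_k+H_kg_k}{\|H_kg_k\|\,\|g_k\|^p}.$$

By (17), (18) and (22), the right side is $\Gamma-KN-(\iota/\gamma)\Gamma'+O(h_0)$. For small $\rho_0$, it is within $\delta$ of the unit vector $g_k/\|g_k\|$. Taking $R_k-I$ to be a suitable multiple of a reflection gives a symmetric solution with $\|R_k-I\|\le\delta$.

By (17), $0<\gamma_k<\gamma$. Hence $\nu_k<1$, and

$$0<\frac{g_{k+1}^Ts_k}{g_k^Ts_k}=\frac{\gamma_k}{1+\gamma_k}<\theta,\qquad \frac{f_k-f_{k+1}}{|g_k^Ts_k|}=\frac{\gamma+1/2}{\gamma+1}+O(h)>\zeta.$$

Thus (SW) holds. If $\theta\ge1/2$, the step is the unit step, and (MW) holds too. If $\theta<1/2$, then

$$\frac{g(x_k+d_k)^Td_k}{g_k^Td_k}=\frac1{1+\gamma}+O(h)>\theta,$$

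so both (W) and (SW) reject the unit step. □

The planar example adapts the construction of [7], which uses alternating radial gradients interpolated by disjoint bumps. Here the spiral tends to the minimizer, and its turning is produced by the revision term.

**Theorem 6.2.** *Let $n=2$ and $\beta=p/(1+p)$. There is $f\in C^2(\mathbb R^2)$ with minimizer $0$, such that $\|G-I\|\le\delta$ everywhere and $G$ is $\beta$-Hölder, for which RDFP$(p)$ with $Q_k=R_k=I$ has a run with $\|x_k\|\asymp k^{-1/(2p)}$. The run obeys both (W) and (SW), including the unit step rule.*

**Proof.** Fix $0<a\le1/10$ with $3a<\theta<1-3a$, and let $b=(3+6p)/(4a)$. Put $(a_k,b_k)=(a,0)$ for even $k$ and $(a_k,b_k)=(2a,b)$ for odd $k$. Let $\ell_k=1+a_k-a_{k+1}$. With $\rho_k=\|x_k\|$ and $h_k=\rho_k^p$, we prescribe

$$g_k=(1+b_kh_k^2)x_k.$$

*Step 1: one iteration.* The *dip* of a direction at $x$ is the angle by which it is turned towards the origin from the counterclockwise tangent to the circle through $x$. Along a line, $\|x\|\cos(\text{dip})$ is constant, and the dip decreases by the polar angle traversed.

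Suppose that $d_k$ has dip $(1+a_k)h_k+O(h_k^2)$ at $x_k$. Let $x_{k+1}$ be the point of the ray at which the dip is exactly $a_{k+1}h_k$. The polar angle then increases by $\ell_kh+O(h^2)$, and

$$\|s_k\|=\ell_k\rho h(1+O(h)),\qquad h^2/3\le\ln(\rho_k/\rho_{k+1})\le h^2.\tag{23}$$

Moreover, with scalar $O$-terms,

$$y_k=(1+O(h^2))s_k+(b_{k+1}-b_k+O(h^2))h^2x_k.\tag{24}$$

In particular, $m_k:=s_k^Ty_k/\|s_k\|^2=1+O(h^2)$.

*Step 2: the induction.* Start from a small $x_0$ and a direction of dip $(1+a_0)h_0$. Define $H_1$ by (15) with $D_1=h_1^3/2$. We show that $D_k\le h_k^3$ persists. Hats denote unit vectors.

If $D_k\le h_k^3$, then by (15), $-H_kg_k$ differs by $O(\rho h^3)$ from a positive multiple of $s_{k-1}$ of length $a_k\rho h(1+O(h))$. Hence (1) gives

$$d_k/\|H_kg_k\|=\hat s_{k-1}-h_k\hat x_k+O(h_k^2).$$

So $d_k$ is turned inwards from $s_{k-1}$ by $h_k+O(h_k^2)$, and it has the dip required in Step 1. These errors do not accumulate, because the dip is reset exactly at each new point.

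Resolve $\hat s_{k-1}$ along $\hat s_k$ and the outward normal to $s_k$. By (24),

$$\frac{\hat s_{k-1}^Ty_k}{\hat s_k^Ty_k}=1+h^2\left(\frac{b_{k+1}-b_k}{\ell_k}-\frac12\right)+O(h^3).$$

The square of this ratio equals $(m_{k-1}/m_k)(u_{k-1}^Tv_k)^2$. By (15),

$$\ln\frac{m_kD_{k+1}}{m_{k-1}D_k}\le h^2\left(1-2\,\frac{b_{k+1}-b_k}{\ell_k}\right)+O(h^3).$$

Over two consecutive steps, the right sides add up to

$$h^2\left(2-\frac{4ab}{1-a^2}\right)+O(h^3)\le-6ph^2.$$

By (23), $\ln h_k^3$ falls by at most $6ph^2$ over these steps. Thus $m_{k-1}D_k/h_k^3$ does not increase over two steps, and it grows by at most a factor $1+O(h^2)$ in one step. This closes the induction, and (23) gives $\rho_k\asymp k^{-1/(2p)}$.

*Step 3: the function.* For $j>k$ we have $\|x_j-x_k\|\ge c\rho_kh_k$. This is clear if $\rho_j\le\rho_k/2$. Otherwise $h_i\asymp h_k$ for $k\le i\le j$. If the polar angle traversed from $x_k$ to $x_j$ is at most one, the bound follows from that angle. If it exceeds one, then $j-k\ge c/h_k$, and (23) gives $\rho_k-\rho_j\ge c\rho_kh_k$.

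So there are disjoint discs about the points $x_k$, with radii $r_k\asymp\rho_kh_k$, which avoid the origin. Define

$$f(x)=\tfrac12\|x\|^2+\sum_kb_kh_k^2\,x_k^T(x-x_k)\,\chi\big((x-x_k)/r_k\big).$$

The $k$th term has second derivatives $O(h_k)$ and third derivatives $O(h_k/r_k)$, and $h_k\asymp r_k^\beta$. Since the supports are disjoint, the series converges in $C^2$, $G$ is $\beta$-Hölder, and $\|G-I\|=O(h_0)$. Also $g(0)=0$ and $g(x_k)=g_k$.

Finally, for small $h_0$,

$$\frac{g_{k+1}^Ts_k}{g_k^Ts_k}=\frac{a_{k+1}}{1+a_k}+O(h_0)\in(0,\theta),\qquad \frac{g(x_k+d_k)^Td_k}{g_k^Td_k}=\frac1{1+a_k}+O(h_0)>\theta.$$

In particular $t_k<1$, so $(f_k-f_{k+1})/|g_k^Ts_k|=1-t_k/2+O(h_0)>\zeta$. The chosen step satisfies (SW), and both searches reject the unit step. □

## 7. Discussion

Fix $0<\beta\le1$, $p>0$ and the search (W) or (SW). Consider all admissible $Q_k,R_k$ and all uniformly convex functions with Lipschitz gradient and $\beta$-Hölder Hessian. By Theorems 2.1, 5.2, 5.3, 6.1 and 6.2, every run of RDFP$(p)$ is Q-superlinear if and only if

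$$\beta>\frac p{1+p}\quad(n=2),\qquad\qquad \beta>p\quad(n\ge3).$$

Otherwise the order $k^{-1/(2p)}$ of Remark 3.1 is attained. For $p=1$, $n\ge3$ and Lipschitz Hessians, Theorems 5.1 and 6.1 show that (MW) guarantees Q-superlinear convergence exactly when $\theta<1/2$.

Theorem 6.1 also corrects [12]. Case 1 of that paper is (SW), and Case 3, as printed, coincides with (SW) once $\|g_k\|\le1$. The superlinear convergence claimed there for the revised DFP algorithm in these two cases therefore fails for $n\ge3$. So does the estimate $\sum\|g_k\|^2<\infty$ in its equation (58). For Lipschitz Hessians, superlinear convergence is recovered by taking any $p<1$, or by using the matrices of Corollary 5.1.

Two questions remain open here. The example of Theorem 6.1 uses variable $R_k$, so it does not settle the particular choice $Q_k=R_k=I$ when $n\ge3$ and $p/(1+p)<\beta\le p$. We also do not claim that the integral condition in Theorem 5.1 is necessary.
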